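# Square-Integrable Local Averages Characterize the Joint-Invariant Networks That Admit a Ridgelet Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonoda, Ishi, Ishikawa and Ikeda showed that a network and a ridgelet transform built from joint group invariant functions compose to a scalar, provided that the composite is bounded and the representation is irreducible. The scalar may be zero, so their theorem does not say which networks can be inverted. In this study, we give necessary and sufficient conditions, for reconstruction formulas whose integrals converge for every square-integrable target. (1) For any group, any unitary representation and square-integrable features, we determine the subspace of recoverable targets. In the irreducible case, a nonzero constant is attainable exactly when certain local averages of the features are square-integrable, and a double local average is then a ridgelet kernel. (2) For amenable groups and arbitrary features, a network is exactly invertible if and only if an invariant weight turns its features into a frame. This second criterion fails for every non-amenable group. As an application, we invert a depth-3 ReLU network using a reducible representation, and show that the irreducible representation of the affine group cannot do so.

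## 1. Introduction

A ridgelet transform assigns to each target function a distribution of parameters with which a network represents it. After the original construction by Murata (1996) and Candès (1998), such transforms were mostly found one architecture at a time. Examples include unbounded activations (Sonoda and Murata, 2017) and infinite-dimensional inputs (Sonoda et al., 2026).

Sonoda et al. (2023) found a general principle. If $\phi$ and $\psi$ are joint invariant, the composite $\mathtt{NN}_\phi\circ\mathtt R_\psi$ is bounded, and the representation $\pi$ is irreducible, then the composite is a scalar $(\!(\phi,\psi)\!)$. Sonoda et al. (2025) extended this to vector-valued and deep networks. They keep both hypotheses, and leave the condition $(\!(\phi,\psi)\!)\ne0$, on which universality depends, to be checked case by case.

In this study, we start from $\phi$ alone and decide whether a suitable $\psi$ exists. Theorem 8 does so for any group and any parameter domain, and constructs $\psi$. It also covers reducible representations. Theorem 9 characterizes exact inversion for amenable groups and shows that its criterion characterizes amenability. Neither theorem assumes that the composite is bounded.

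**Remark 1.** The theorem of Sonoda et al. (2023) does not specify how the network integral converges. We require it to converge weakly and unconditionally for *every* target (Definition 5). Our necessary conditions do not apply to formulas that converge only conditionally, or only on a dense subspace. Section 4.1 shows that the known formulas for depth-2 ReLU networks are necessarily of this weaker kind.

Sufficient conditions for reconstruction are classical in harmonic analysis. They include square-integrability (Duflo and Moore, 1976; Grossmann et al., 1985), its extension to reducible representations (Führ, 2005), and continuous frames (Ali et al., 1993). These theories start from square-integrable coefficients. A general pair $(\phi,\psi)$ need not have them, which is the point of the reproducing pairs of Speckbacher and Balazs (2015). The main difficulty therefore lies in necessity.

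The closest result on necessity involves no group. Settling a conjecture of Stoeva and Balazs (2013), Tselishchev (2025) proved that every unconditional Schauder frame of a Hilbert space can be rescaled into a pair of frames. The case of vectors with norms bounded below was known earlier (Han et al., 2014). Lemma 6(ii) is a measurable version of his theorem. It uses his randomization, in the Gaussian form he suggests, and a Maurey–Rosenthal separation argument (see Defant, 2001). An equivariant factorization for probability measure preserving actions appears in Ando et al. (2016).

A rescaling weight generally destroys joint invariance, and parameter domains usually have infinite measure. Our contribution is to recover the symmetry in this situation, and to determine for which groups an invariant weight always exists.

## 2. Preliminaries

We state the earlier theorem and collect the facts used below.

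**Notation.** Groups are locally compact and second countable, with left Haar measure $dg$. Hilbert spaces are complex and separable, and inner products are linear in the first argument. The Fourier transform on $\mathbb R^m$ is $\widehat h(\zeta)=\int h(x)e^{-i\zeta\cdot x}dx$. For an activation function we write it as $\sigma^\sharp$. We put $\kappa:=4/\pi=1.27\ldots$

### 2.1 Reconstruction by Schur's Lemma

Schur's lemma says that a bounded operator commuting with an irreducible unitary representation is a scalar (Folland, 2015, Theorem 3.5). It has the following consequence.

**Theorem 2 (Sonoda et al., 2023).** *Let $X$ and $\Xi$ be $G$-spaces with invariant measures, and let $\phi,\psi$ be functions on $X\times\Xi$ invariant under the diagonal action. Put*
$$\mathtt{NN}_\phi[\gamma](x)=\int_\Xi\gamma(\xi)\phi(x,\xi)\,d\xi,\qquad \mathtt R_\psi[f](\xi)=\int_Xf(x)\overline{\psi(x,\xi)}\,dx.$$
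*If $\mathtt{NN}_\phi\circ\mathtt R_\psi$ is bounded on $L^2(X)$ and the regular representation on $L^2(X)$ is irreducible, then $\mathtt{NN}_\phi\circ\mathtt R_\psi=(\!(\phi,\psi)\!)\,\mathrm{Id}$ for some $(\!(\phi,\psi)\!)\in\mathbb C$.*

### 2.2 Amenable Groups

Let $\lambda_sF(g)=F(s^{-1}g)$ and $\rho_sF(g)=\Delta(s)^{1/2}F(gs)$ be the left and right regular representations on $L^2(G)$, where $\Delta$ is the modular function. They are unitarily equivalent. Put $\rho(\mu)=\int\rho_s\,d\mu(s)$.

**Lemma 3.** *If $G$ is amenable, there are probability densities $p_n$ on $G$ with $\|p_n(s^{-1}\cdot)-p_n\|_1\to0$ for every $s\in G$. If $G$ is not amenable, there is a compactly supported probability measure $\mu$ with $\|\rho(\mu)\|<1$.*

See Bekka et al. (2008, Appendix G). Solvable groups and their compact extensions are amenable.

### 2.3 Calculus on the Parameter Domain

Let $\Xi$ be a standard Borel $G$-space with a $\sigma$-finite quasi-invariant measure $d\xi$, and write $|E|$ for the measure of $E$. Let $L^0(\Xi)$ be the space of measurable functions with local convergence in measure. A set or function is *invariant* if each $g\in G$ preserves it up to a null set.

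Put $\widehat\pi_g\gamma(\xi)=J_g(\xi)^{1/2}\gamma(g^{-1}\cdot\xi)$, where $J_g>0$ is the Radon–Nikodym factor making $\widehat\pi_g$ unitary on $L^2(\Xi)$. Thus, for $u\ge0$,
$$\int u(\xi)\,|\widehat\pi_g\gamma(\xi)|^2d\xi=\int u(g\cdot\xi)\,|\gamma(\xi)|^2d\xi.\tag{1}$$

We use three elementary facts.

- **(F1)** A finite, lower semicontinuous seminorm on a Hilbert space is bounded, by Baire's theorem.
- **(F2)** Every family of measurable subsets of $\Xi$ has an essential union, which is the union of a countable subfamily.
- **(F3)** Let $\theta$ be a measurable map from $\Omega\subset\Xi$ to a separable metric space. For a.e. $z\in\Omega$, every ball around $\theta(z)$ has a preimage of positive measure. Indeed, the exceptional points lie in the null preimages of members of a countable base.

## 3. Main Results

Let $\pi$ be any unitary representation of $G$ on $\mathcal H=L^2(X;Y)$, where $Y$ is a Hilbert space. A *feature map* is a measurable map $\phi:X\times\Xi\to Y$, and we write $\phi_\xi=\phi(\cdot,\xi)$. We fix a dense invariant subspace $\mathcal D\subset\mathcal H$ of test functions $h$ for which
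$$\mathtt R_\phi h(\xi):=\int_X\langle h(x),\phi(x,\xi)\rangle_Y\,dx$$
exists a.e. If $\phi_\xi\in\mathcal H$ for a.e. $\xi$, we call $\phi$ an *$L^2$-feature map* and take $\mathcal D=\mathcal H$.

**Definition 4 (Joint Equivariance).** A feature map $\phi$ is *joint-equivariant* if $\mathtt R_\phi\pi_g=\widehat\pi_g\mathtt R_\phi$ on $\mathcal D$ for every $g\in G$.

By a change of variables, this holds for the functions in Theorem 2 and for the vector-valued maps of Sonoda et al. (2025). From now on $\phi$ is joint-equivariant.

**Definition 5 (Convergent Network and Ridgelet Operator).** Suppose that $\gamma\,\overline{\mathtt R_\phi h}\in L^1(\Xi)$ for all $h\in\mathcal D$. We write $\mathtt{NN}_\phi[\gamma]$ for the element of $\mathcal H$, if it exists, such that
$$\langle\mathtt{NN}_\phi[\gamma],h\rangle=\int\gamma\,\overline{\mathtt R_\phi h}\,d\xi,\qquad h\in\mathcal D.$$
The network *converges* if $\mathtt{NN}_\phi[u\gamma]$ exists for every $u\in L^\infty(\Xi)$.

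A *ridgelet operator* for $\phi$ is a continuous linear map $R:\mathcal H\to L^0(\Xi)$ such that $R\pi_g=\widehat\pi_gR$ for all $g$ and $\mathtt{NN}_\phi[Rf]$ converges for all $f\in\mathcal H$. A *partner* of $\phi$ is an $L^2$-feature map $\psi$ for which $\mathtt R_\psi$ is a ridgelet operator.

Convergence means that the output stays in $\mathcal H$ when neurons are removed or boundedly reweighted. For an $L^2$-feature map $\phi$, it follows from the integrability of $\gamma\,\overline{\mathtt R_\phi h}$ by Fatou's lemma and (F1). In that case a partner is simply a joint-equivariant $L^2$-feature map $\psi$ with
$$\int|\langle f,\psi_\xi\rangle\langle\phi_\xi,h\rangle|\,d\xi<\infty\qquad\text{for all }f,h\in\mathcal H.$$

**Lemma 6 (Weights).** *Let $R$ be a ridgelet operator for $\phi$.*

*(i) The number*
$$C_R:=\sup\Big\{\int|Rf||\mathtt R_\phi h|\,d\xi\ :\ f\in\mathcal H,\ h\in\mathcal D,\ \|f\|,\|h\|\le1\Big\}$$
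*is finite. The operator $\mathtt{NN}_\phi\circ R$ is bounded and commutes with $\pi$.*

*(ii) Put $K=\kappa C_R$. There is a measurable $w:\Xi\to[0,\infty)$ such that, for all $f\in\mathcal H$ and $h\in\mathcal D$, the product $Rf\cdot\mathtt R_\phi h$ vanishes a.e. on $\{w=0\}$ and*
$$\int_{\{w>0\}}\frac{|Rf|^2}{w}\,d\xi\le K\|f\|^2,\qquad\int w\,|\mathtt R_\phi h|^2d\xi\le K\|h\|^2.\tag{2}$$

*(iii) If $G$ is amenable, $w$ can be chosen invariant.*

The proof is in Appendix A.

### 3.1 Arbitrary Groups

Let $\phi$ be an $L^2$-feature map. Joint equivariance then reads $\phi_\xi=J_g(\xi)^{1/2}\pi_g\phi_{g^{-1}\cdot\xi}$ a.e., so the measure $\|\phi_\xi\|^2d\xi$ is invariant. Pass to this measure and divide both $\phi_\xi$ and $\psi_\xi$ by $\|\phi_\xi\|$. The zero features become a null set, and $\langle f,\psi_\xi\rangle\phi_\xi\,d\xi$ is unchanged. Hence we may assume that $\phi$ is *normalized*: $\|\phi_\xi\|=1$, the measure is invariant, and $\phi_{g\cdot\xi}=\pi_g\phi_\xi$ a.e. Put
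$$B_r(z)=\{\xi:\|\phi_\xi-\phi_z\|<r\},\qquad B(z)=B_{1/4}(z).$$

**Definition 7 (Admissible Set).** An invariant set $\Omega\subset\Xi$ is *admissible* if, for every $h\in\mathcal H$, the function
$$M_\Omega h(z):=\int_{\Omega\cap B(z)}|\langle h,\phi_\xi\rangle|\,d\xi$$
belongs to $L^2(\Omega)$. Let $\Xi_\phi$ be the essential union of the admissible sets, and put
$$\mathcal H_\phi:=\{h:\langle h,\phi_\xi\rangle=0\text{ for a.e. }\xi\in\Xi_\phi\}^\perp.$$

The condition is $L^1$ locally and $L^2$ globally, like the amalgam norms of coorbit theory (Feichtinger and Gröchenig, 1989). Here, however, the neighborhoods are defined by the features themselves.

**Theorem 8.** *Let $G$ and $\pi$ be arbitrary, and let $\phi$ be a normalized joint-equivariant $L^2$-feature map. For a partner $\psi$, put $T_\psi=\mathtt{NN}_\phi\circ\mathtt R_\psi$.*

*(a) Every partner vanishes a.e. outside $\Xi_\phi$. The operator $T_\psi$ is bounded, commutes with $\pi$, and has range in $\mathcal H_\phi$.*

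*(b) There is a partner $\psi$ for which $T_\psi$ is positive with range dense in $\mathcal H_\phi$. For $\varepsilon>0$, the maps $\psi^\varepsilon_\xi=(T_\psi+\varepsilon)^{-1}\psi_\xi$ are partners, and*
$$\lim_{\varepsilon\downarrow0}\mathtt{NN}_\phi[\mathtt R_{\psi^\varepsilon}f]=f\qquad\text{for every }f\in\mathcal H_\phi.$$

*(c) Suppose $\pi$ is irreducible. Then $T_\psi=(\!(\phi,\psi)\!)\,\mathrm{Id}$ for every partner. A partner with $(\!(\phi,\psi)\!)\neq0$ exists if and only if there is an admissible set $\Omega$ of positive measure. In that case $\pi$ embeds in $L^2(\Xi)$, and one such partner is*
$$\psi_\xi=1_\Omega(\xi)\int_{\Omega\cap B(\xi)}\int_{\Omega\cap B(z)}\phi_\eta\,d\eta\,dz.$$
*Its constant is given, for any unit vector $f$, by*
$$(\!(\phi,\psi)\!)=\int_\Omega\Big|\int_{\Omega\cap B(z)}\langle f,\phi_\eta\rangle\,d\eta\Big|^2dz>0.$$

Thus $\mathcal H_\phi$ consists exactly of the targets that ridgelet transforms can recover to arbitrary accuracy, and the neurons outside $\Xi_\phi$ are never used.

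**Proof.** *(a)* Let $\psi$ be a partner that is not a.e. zero, and take $w$ and $K$ from Lemma 6(ii). Testing on a countable dense set of vectors shows that $w>0$ a.e. on $\{\psi_\xi\ne0\}$. The weight need not be invariant, so we will bound its local integrals and then eliminate it.

Fix $\delta,\varepsilon>0$. Let $Q_r(z)$ be the open ball of radius $r$ for the pseudometric
$$d(\xi,z)=\max\{\|\phi_\xi-\phi_z\|,\ \|\psi_\xi-\psi_z\|/\delta\},$$
and put
$$\Omega=\{z:\|\psi_z\|\ge\delta,\ |Q_{1/4}(z)|\ge\varepsilon\}.$$
This set is invariant, because $G$ preserves $d$ and the measure. By (F3), the sets obtained from $\delta,\varepsilon\in\{1,\frac12,\frac13,\dots\}$ cover almost all of $\{\psi_\xi\neq0\}$. We show that each is admissible.

Apply (2) with $h=\phi_z$ and with $f=\psi_z/\|\psi_z\|$. We have $|\langle h,\phi_\xi\rangle|\ge1/2$ on $B_{1/2}(z)$. If $z\in\Omega$, we also have $|\langle f,\psi_\xi\rangle|\ge\delta/2$ on $Q_{1/2}(z)$. Hence
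$$\int_{B_{1/2}(z)}w\le4K\quad(z\in\Xi),\qquad\int_{Q_{1/2}(z)}\frac1w\le\frac{4K}{\delta^2}\quad(z\in\Omega).\tag{3}$$

Fix $z$, and let $z_1,\dots,z_N\in\Omega\cap B(z)$ satisfy $d(z_i,z_j)\ge1/2$ for $i\ne j$. The balls $Q_{1/4}(z_i)$ are disjoint subsets of $B_{1/2}(z)$. By Cauchy–Schwarz and (3),
$$\varepsilon^2\le|Q_{1/4}(z_i)|^2\le\frac{4K}{\delta^2}\int_{Q_{1/4}(z_i)}w.$$
Summing over $i$ gives $N\le N_0:=16K^2/(\varepsilon\delta)^2$. For a maximal such family, the balls $Q_{1/2}(z_i)$ cover $\Omega\cap B(z)$. With $L=4KN_0/\delta^2$, it follows from (3) and Cauchy–Schwarz that, for all $z$,
$$\int_{\Omega\cap B(z)}\frac1w\le L,\qquad|\Omega\cap B(z)|\le\sqrt{4KL}.$$
The relation $\xi\in B(z)$ is symmetric. So Cauchy–Schwarz, Tonelli's theorem and (2) give
$$\int_\Omega(M_\Omega h)^2dz\le L\int_\Omega\int_{\Omega\cap B(z)}w(\xi)|\langle h,\phi_\xi\rangle|^2d\xi\,dz\le L\sqrt{4KL}\,K\|h\|^2.$$
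Thus $\Omega$ is admissible, and $\psi$ vanishes a.e. outside $\Xi_\phi$. Consequently $\langle T_\psi f,h\rangle=0$ whenever $h\perp\mathcal H_\phi$. The remaining claims follow from Lemma 6(i).

*(b)* Let $\Omega$ be admissible. By Fatou's lemma and (F1), $\|M_\Omega h\|_{L^2(\Omega)}\le C\|h\|$ for some $C$. For $0<r\le1/4$, put
$$v_z=1_\Omega(z)\int_{\Omega\cap B_r(z)}\phi_\eta\,d\eta,\qquad\psi^{\Omega,r}_\xi=1_\Omega(\xi)\int_{\Omega\cap B_r(\xi)}v_z\,dz.$$

We first check that these Bochner integrals exist. If $z\in B(\xi)$ and $\eta\in B(z)$, then $|\langle\phi_\xi,\phi_\eta\rangle|\ge1/2$. Hence $|\Omega\cap B(z)|\le2M_\Omega\phi_\xi(z)$, and
$$\int_{\Omega\cap B(\xi)}|\Omega\cap B(z)|^2dz\le4C^2.$$
Countably many sets $B(\xi)$ cover $\Xi$, so $|\Omega\cap B(z)|<\infty$ for a.e. $z\in\Omega$. Cauchy–Schwarz then gives $\int_{\Omega\cap B(\xi)}|\Omega\cap B(z)|\,dz<\infty$ for a.e. $\xi\in\Omega$. So both integrals exist a.e. They define joint-equivariant maps, since $\Omega$, the measure and the distance $\|\phi_\xi-\phi_z\|$ are invariant.

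Put $Vf(z)=\langle f,v_z\rangle$, so that $|Vf|\le M_\Omega f$. By Tonelli's theorem,
$$\int|\langle f,\psi^{\Omega,r}_\xi\rangle\langle\phi_\xi,h\rangle|\,d\xi\le\int_\Omega|Vf|\,M_\Omega h\,dz\le C^2\|f\|\|h\|.$$
Hence $\psi^{\Omega,r}$ is a partner, and Fubini's theorem gives
$$T_{\psi^{\Omega,r}}=V^*V.\tag{4}$$

By (F2), write $\Xi_\phi=\bigcup_n\Omega_n$ with $\Omega_n$ admissible. Enumerate the pairs $(\Omega_n,2^{-l})$ with $l\ge2$, and call the resulting objects $\psi^i,V_i,C_i$. Choose $c_i>0$ such that $\sum c_iC_i^2<\infty$ and $\sum c_i\|\psi^i_\xi\|<\infty$ a.e. The latter is possible by the Borel–Cantelli lemma, applied to an equivalent probability measure. Then $\psi=\sum c_i\psi^i$ is a partner, and $T_\psi=\sum c_iV_i^*V_i\ge0$.

Suppose $T_\psi h=0$, so that $V_ih=0$ for all $i$. By (F3), for a.e. $z\in\Omega_n$ the vector $v_z/|\Omega_n\cap B_r(z)|$ is defined and lies within distance $r$ of $\phi_z$. Hence $|\langle h,\phi_z\rangle|\le r\|h\|$ for every $r=2^{-l}$, and so $h\perp\mathcal H_\phi$. Together with (a), this shows that the range of $T_\psi$ is dense in $\mathcal H_\phi$.

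Finally, $\mathtt R_{\psi^\varepsilon}=\mathtt R_\psi(T_\psi+\varepsilon)^{-1}$ is a ridgelet operator. By the spectral theorem, $T_\psi(T_\psi+\varepsilon)^{-1}$ converges strongly to the projection onto $\mathcal H_\phi$.

*(c)* By (a) and Schur's lemma, $T_\psi$ is a scalar, and the scalar is zero if $|\Xi_\phi|=0$. Conversely, let $\Omega$ be admissible with $|\Omega|>0$, and take $r=1/4$ in (4). Since $\|v_z\|\ge\frac34|\Omega\cap B(z)|>0$ a.e. on $\Omega$, we have $V\neq0$. Thus $V^*V=c\,\mathrm{Id}$ with $c=\|Vf\|^2>0$ for any unit vector $f$. The map $c^{-1/2}V$ is an isometric intertwiner into $L^2(\Xi)$. ∎

### 3.2 Amenable Groups

We return to general feature maps, which include ridge functions, and ask for exact inversion.

**Theorem 9.** *Let $\pi$ be arbitrary and let $\phi$ be any joint-equivariant feature map. Consider two statements.*

*(I) There is a ridgelet operator $R$ with $\mathtt{NN}_\phi\circ R=\mathrm{Id}$.*

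*(II) There are an invariant $w:\Xi\to[0,\infty)$ and constants $0<\Lambda_-\le\Lambda_+<\infty$ such that*
$$\Lambda_-\|h\|^2\le\int w\,|\mathtt R_\phi h|^2d\xi\le\Lambda_+\|h\|^2,\qquad h\in\mathcal D.$$

*They are related as follows.*

*(a) For every $G$, (II) implies (I). One can take $R=\mathtt R_{w\phi}F^{-1}$, where $\mathtt R_{w\phi}$ is extended by continuity and $F$ is the positive operator with $\langle Fh,h\rangle=\int w|\mathtt R_\phi h|^2d\xi$. This $R$ satisfies $C_R\le\sqrt{\Lambda_+/\Lambda_-}$. If $\pi$ is irreducible, $F$ is a scalar.*

*(b) If $G$ is amenable, (I) implies (II) with $\sqrt{\Lambda_+/\Lambda_-}\le\kappa C_R$.*

*(c) If $G$ is not amenable, there are $G$-spaces $X,\Xi$ with invariant measures and joint invariant $L^2$-feature maps $\phi,\psi$ such that (I) holds with $R=\mathtt R_\psi$, but (II) fails.*

So for an amenable group, a network that has any inverse is also inverted by its own reweighted features. This particular inverse has the smallest possible constant $C_R$, up to the factor $\kappa$.

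**Proof.** *(a)* The map $\sqrt w\,\mathtt R_\phi$ extends to a bounded intertwiner $V:\mathcal H\to L^2(\Xi)$. The operator $F=V^*V$ is invertible and commutes with $\pi$, so it is a scalar when $\pi$ is irreducible. Put $R=\sqrt w\,VF^{-1}$, which is the usual canonical dual. Then
$$Rf\,\overline{\mathtt R_\phi h}=VF^{-1}f\;\overline{Vh}.$$
Hence $\mathtt{NN}_\phi[uRf]=V^*(uVF^{-1}f)$ exists for every bounded $u$, and equals $f$ for $u=1$. Also $C_R\le\|VF^{-1}\|\|V\|\le\sqrt{\Lambda_+/\Lambda_-}$.

*(b)* Take the invariant weight of Lemma 6(iii). By (2), the upper bound holds with $\Lambda_+=K$. For $h\in\mathcal D$,
$$\|h\|^2=\int_{\{w>0\}}Rh\,\overline{\mathtt R_\phi h}\,d\xi\le K^{1/2}\|h\|\Big(\int w|\mathtt R_\phi h|^2d\xi\Big)^{1/2}.$$
So the lower bound holds with $\Lambda_-=1/K$.

*(c)* See Appendix B. ∎

A ridgelet operator for $G$ is also one for each closed subgroup. Part (b) therefore gives necessary conditions for non-amenable groups too, through their amenable subgroups.

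## 4. Examples

In the first two examples, $\mathcal H=L^2(\mathbb R^m)$ and $\mathcal D=C_c^\infty(\mathbb R^m)$. The affine group $\mathrm{Aff}(m)$ acts by $\pi_{(L,t)}h(x)=|\det L|^{-1/2}h(L^{-1}(x-t))$.

### 4.1 Original Ridgelet Transform

Let $\phi(x,(a,b))=\sigma(a\cdot x-b)$, where $\sigma$ is measurable, of polynomial growth, and not a.e. zero. It is joint-equivariant for Lebesgue measure and the action $(a,b)\mapsto(L^{-\top}a,\ b+a\cdot L^{-1}t)$.

**Example 1.** *Statement (I) holds for $\mathrm{Aff}(m)$ if and only if $\sigma^\sharp\in L^2_{\rm loc}(\mathbb R)$ and*
$$c_\sigma:=\int|\sigma^\sharp(\omega)|^2|\omega|^{-m}d\omega<\infty.$$
*If $\sigma^\sharp\notin L^2_{\rm loc}(\mathbb R)$, as for ReLU and $\tanh$, then (I) fails even for the translation group.*

**Proof.** For $a\neq0$, the distributional Fourier transform of $\mathtt R_\phi h(a,\cdot)$ is $\overline{\sigma^\sharp(\omega)}\,\widehat h(\omega a)$.

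Suppose (I) holds for translations. Theorem 9(b) gives a nonzero weight depending only on $a$. Choose $h\in\mathcal D$ with $\widehat h>0$ everywhere, for instance a Gaussian times a nonzero positive definite test function. Then $\mathtt R_\phi h(a,\cdot)\in L^2(\mathbb R)$ for some $a\ne0$, which forces $\sigma^\sharp\in L^2_{\rm loc}$.

When $\sigma^\sharp\in L^2_{\rm loc}$, Plancherel's theorem gives
$$\int|\mathtt R_\phi h|^2\,da\,db=(2\pi)^{m-1}c_\sigma\|h\|^2.$$
If $c_\sigma<\infty$, then (II) holds with $w=1$. Conversely, the group of similarities is amenable and acts transitively on $\{a\ne0\}$. So (I) for $\mathrm{Aff}(m)$ yields (II) with a constant weight, and $c_\sigma<\infty$. ∎

The classical self-admissibility condition is thus necessary, whatever equivariant transform is paired with the network.

### 4.2 Deep Ridgelet Transform

Consider the depth-3 ReLU feature map
$$\phi(x,\xi)=c\cdot\mathrm{ReLU}\big(A'\,\mathrm{ReLU}(Ax-b)-b'\big),\qquad\xi=(A,b,A',b',c),$$
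where $A\in\mathbb R^{2m\times m}$ has rank $m$, $b\in\mathbb R^{2m}$, $A'\in\mathbb R^{2\times2m}$ and $b',c\in\mathbb R^2$. As in Sonoda et al. (2025), the affine group acts on the first layer by $(A,b)\mapsto(AL^{-1},\ b+AL^{-1}t)$. Let $d\xi$ be Lebesgue measure times $\det(A^\top A)^{1/2-m}$. Then $J_{(L,t)}=|\det L|$, and $\phi$ is joint-equivariant.

**Example 2.** *For the translation group, $\phi$ has a partner $\psi$ with $\mathtt{NN}_\phi\circ\mathtt R_\psi=\mathrm{Id}$. For any closed subgroup of $\mathrm{Aff}(m)$ containing all translations and positive dilations, (I) fails.*

**Proof.** *Existence.* Following the idea of Shaham et al. (2018), we start from a wavelet made of ReLU units. For $j\in\mathbb Z$, let $\xi_j$ have $A=2^j\binom{I}{-I}$, $b=0$, all entries of $A'$ equal to $-1$, $b'=(-1,-\frac12)$ and $c=(1,-2^{m+1})$. Then $\phi_{\xi_j}=u(2^j\cdot)$, where
$$u(x)=(1-|x|_1)_+-2^{m+1}(\tfrac12-|x|_1)_+.$$
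The function $u$ is even, Lipschitz, compactly supported and of mean zero. Hence $|\widehat u(\zeta)|\le C\min(|\zeta|,|\zeta|^{-1})$. For $\zeta\neq0$,
$$\int(\zeta\cdot x)^2u(x)\,dx=\tfrac34\int(\zeta\cdot x)^2(1-|x|_1)_+\,dx>0,$$
so $\widehat u(s\zeta)\neq0$ for small $s>0$. Thus $S_0(\zeta)=\sum_j|\widehat u(2^{-j}\zeta)|^2$ is continuous and positive away from the origin. Since $S_0(2\zeta)=S_0(\zeta)$, it lies between two positive constants there.

For $\xi$ near $\xi_j$, the entries of $A'$ are at most $-1/2$, and the entries of $\mathrm{ReLU}(Ax-b)$ sum to at least $2^{j-1}|x|_1-1$. These $\phi_\xi$ are therefore supported in a common ball, and $\xi\mapsto\phi_\xi\in L^1$ is continuous at $\xi_j$. Choose a small ball $N_j$ around $\xi_j$ on which $2^{jm}\|\phi_\xi-\phi_{\xi_j}\|_1\le\varepsilon2^{-|j|}$, and put
$$k=\sum_j\frac{2^{2jm}}{|N_j|}1_{N_j},\qquad w(\xi)=\int_{\mathbb R^m}k((-t)\cdot\xi)\,dt,\qquad S(\zeta)=\int k(\xi)|\widehat{\phi_\xi}(\zeta)|^2d\xi.$$
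The triangle inequality in $L^2$ gives $|S^{1/2}-S_0^{1/2}|\le2\varepsilon$. For small $\varepsilon$, the function $S$ therefore also lies between two positive constants. The weight $w$ is translation invariant, and by the theorems of Tonelli and Plancherel,
$$\int w|\mathtt R_\phi h|^2d\xi=(2\pi)^{-m}\int S(\zeta)|\widehat h(\zeta)|^2d\zeta.$$
Every $\mathtt R_\phi h$ vanishes a.e. on $\{w=\infty\}$, so we may reset $w$ to zero there. Now (II) holds, and Theorem 9(a) gives the partner
$$\widehat{\psi_\xi}=w(\xi)\,\widehat{\phi_\xi}/S,$$
with $\psi_\xi=0$ where $w(\xi)=0$.

*Non-existence.* Let $P$ be the amenable group of maps $x\mapsto sx+t$ with $s>0$, whose Haar measure is $dg=s^{-m-1}ds\,dt$. Suppose (I) holds for $P$, and take $w$ from Theorem 9(b).

The action of $P$ on $\Xi$ is proper. So for compact $E\subset\Xi$, the Haar measure of $\{g:g^{-1}\cdot\xi\in E\}$ is bounded in $\xi$. Summing small multiples of such indicators $1_E$ gives a function $k>0$ with $\int_Pk(g^{-1}\cdot\xi)\,dg\le1$. Fix a nonzero $h\ge0$ in $\mathcal D$. By (1),
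$$\infty>\int w|\mathtt R_\phi h|^2d\xi\ge\int w(\xi)k(\xi)\,I(\phi_\xi)\,d\xi,\qquad I(v):=\int_P\Big|\int h\,\pi_gv\,dx\Big|^2dg.$$

When the other parameters are fixed, the vectors $c$ with $I(\phi_\xi)<\infty$ form a linear subspace of $\mathbb R^2$. Proper subspaces are null. Hence, for a.e. $\xi$ with $w(\xi)>0$, both units $v$ of the second hidden layer satisfy $I(v)<\infty$.

These units are continuous and nonnegative. If $v\neq0$, then $\int h\,\pi_gv\,dx\ge c's^{m/2}$ with $c'>0$, for all small $s$ and all $t$ in some ball. Since $\int_0ds/s$ diverges, this gives $I(v)=\infty$. So $\phi_\xi=0$ a.e. on $\{w>0\}$, contradicting $\Lambda_->0$. ∎

For this network, convergent inversion is impossible with the irreducible representation of $\mathrm{Aff}(m)$, and possible with the reducible representation of the translations. Examples 1 and 2 also separate depth 2 from depth 3.

### 4.3 Voice Transform

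**Example 3.** Let $\Xi=G$, $\phi_g=\pi_g\phi_0$ and $\psi_g=\pi_g\psi_0$, where $\|\phi_0\|=1$ and $\psi_0\ne0$. Invariant sets are null or conull, and $B(g)=gU$ with $U=\{s:\|\pi_s\phi_0-\phi_0\|<1/4\}$.

If $\pi$ is irreducible, Theorem 8(c) shows that $\phi$ has a partner with nonzero constant exactly when
$$\int_G\Big(\int_U|\langle h,\pi_{gs}\phi_0\rangle|\,ds\Big)^2dg<\infty\qquad\text{for all }h\in\mathcal H.$$
In that case $\pi$ is square-integrable. So using two different windows does not enlarge the class of irreducible representations that admit a convergent reconstruction formula.

If $G$ is amenable and $\pi$ is arbitrary, the invariant weight of Lemma 6 is a positive constant. So the mere finiteness of $\int_G|\langle f,\pi_g\psi_0\rangle\langle\pi_g\phi_0,h\rangle|\,dg$ for all $f,h$ makes both voice transforms bounded into $L^2(G)$.

## 5. Discussion

Schur's lemma identifies the composite of a network and a ridgelet transform once both are given. Our results decide from the network alone whether a transform with a convergent reconstruction formula exists, and they construct one when it does. For arbitrary groups the construction uses local averages of the features. A reweighting of the features is always enough precisely when the group is amenable.

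Two questions remain open here. For a non-amenable group, we have no single criterion for *exact* inversion when the representation is reducible or the features are not square-integrable. In the reducible case with square-integrable features, Theorem 8 settles inversion to arbitrary accuracy. Conditionally convergent formulas also lie outside our necessary conditions.

## Appendix A. Proof of Lemma 6

We show that the logarithms of suitable weights form a nonempty, weakly compact convex set, and then average over the group.

### A.1 Boundedness

This step is a standard uniform boundedness argument. Fix $f\in\mathcal H$. The map $u\mapsto\mathtt{NN}_\phi[uRf]$ from $L^\infty(\Xi)$ to $\mathcal H$ has closed graph, because its pairing with each $h\in\mathcal D$ is continuous. Its norm
$$q(f)=\sup_{h\in\mathcal D,\ \|h\|\le1}\int|Rf||\mathtt R_\phi h|\,d\xi$$
is therefore finite. If $f_n\to f$, every subsequence of $Rf_n$ has a further subsequence converging a.e. to $Rf$. So the seminorm $q$ is lower semicontinuous by Fatou's lemma, and (F1) gives $C_R<\infty$.

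Thus $T=\mathtt{NN}_\phi\circ R$ is bounded. A change of variables gives $\langle T\pi_gf,\pi_gh\rangle=\langle Tf,h\rangle$, which proves (i).

### A.2 Existence of a Weight

If $C_R=0$, take $w=0$. Assume $C_R>0$, and consider the convex sets of $[0,\infty]$-valued functions
$$\mathcal A=\Big\{\sum_i|Rf_i|^2:\sum_i\|f_i\|^2\le1\Big\},\qquad\mathcal B=\Big\{\sum_j|\mathtt R_\phi h_j|^2:\sum_j\|h_j\|^2\le1\Big\}.$$
Here the sums are countable, $f_i\in\mathcal H$ and $h_j\in\mathcal D$. We claim that
$$\int\sqrt{\alpha\beta}\,d\xi\le K\qquad(\alpha\in\mathcal A,\ \beta\in\mathcal B).\tag{5}$$
For finite sums, apply (i) to $f=\sum\theta_if_i$ and $h=\sum\theta'_jh_j$, where $\theta_i,\theta_j'$ are independent standard complex Gaussians. We have $\mathbb E|\sum\theta_ic_i|=\kappa^{-1/2}(\sum|c_i|^2)^{1/2}$ and $\mathbb E\|f\|,\mathbb E\|h\|\le1$. Taking expectations gives (5), and monotone convergence extends it to countable sums.

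By (F2), choose $\alpha_0\in\mathcal A$ and $\beta_0\in\mathcal B$ with maximal supports, and put $\Xi_0=\{\alpha_0\beta_0>0\}$. This set has positive measure, and it is invariant because $R$ and $\mathtt R_\phi$ are intertwiners. Every product $Rf\cdot\mathtt R_\phi h$ vanishes a.e. outside $\Xi_0$. By (5), each member of $\mathcal A$ or $\mathcal B$ is finite a.e. on $\Xi_0$, and $d\nu=\sqrt{\alpha_0\beta_0}\,d\xi$ is a finite measure.

For measurable $\ell:\Xi_0\to\mathbb R$, put
$$\Phi(\ell;\alpha,\beta)=\int_{\Xi_0}(\alpha e^{-\ell}+\beta e^{\ell})\,d\xi.$$
With $\ell_0=\frac12\log(\alpha_0/\beta_0)$, we have
$$\Phi(\ell;\alpha_0,\beta_0)=2\int\cosh(\ell-\ell_0)\,d\nu\ge\|\ell-\ell_0\|^2_{L^2(\nu)}.\tag{6}$$
On $\ell_0+L^2(\nu)$, each $\Phi(\cdot\,;\alpha,\beta)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. By (6), the sublevel sets of $\Phi(\cdot\,;\alpha_0,\beta_0)$ are weakly compact.

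We show that
$$\mathcal C=\{\ell:\Phi(\ell;\alpha,\beta)\le2K\text{ for all }\alpha\in\mathcal A,\ \beta\in\mathcal B\}$$
is nonempty. By compactness, it suffices to satisfy finitely many constraints $(\alpha_i,\beta_i)$, $0\le i\le n$, including the pair already chosen. The set
$$U=\{y\in\mathbb R^{n+1}:\text{some }\ell\text{ satisfies }\Phi(\ell;\alpha_i,\beta_i)\le y_i\text{ for all }i\}$$
is convex, upward closed and contained in the nonnegative orthant. It is closed by weak compactness.

For a strictly positive probability vector $t$, put $\alpha=\sum t_i\alpha_i$, $\beta=\sum t_i\beta_i$ and $\ell=\frac12\log(\alpha/\beta)$. By (5), this gives a point $y\in U$ with
$$t\cdot y=2\int\sqrt{\alpha\beta}\,d\xi\le2K.$$
If $(2K,\dots,2K)\notin U$, separation gives a probability vector $t$ with $\inf_{y\in U}t\cdot y>2K$. This inequality persists when $t$ is mixed with a small multiple of the uniform vector, which is a contradiction. Hence $\mathcal C\neq\emptyset$.

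Take $\ell\in\mathcal C$, and put $w=e^\ell$ on $\Xi_0$ and $w=0$ elsewhere. The two best constants in (2) are positive and their sum is at most $2K$, so their product is at most $K^2$. Multiplying $w$ by a constant that makes them equal proves (ii).

### A.3 Invariance

Let $G$ be amenable. Fix $\ell\in\mathcal C$, extended by zero to $\Xi$, and write $\ell^g(\xi)=\ell(g^{-1}\cdot\xi)$. By (1) and the unitarity of $\pi$, every $\ell^g$ lies in $\mathcal C$. So (6) gives $\|\ell^g-\ell_0\|_{L^2(\nu)}\le\sqrt{2K}$.

For a probability density $p$ on $G$, the average $\ell_p=\int p(g)\ell^g\,dg$ therefore exists a.e. on $\Xi_0$. It belongs to $\mathcal C$ by Jensen's inequality. Since $(\ell_p)^s=\ell_{p(s^{-1}\cdot)}$, Minkowski's inequality gives
$$\|(\ell_p)^s-\ell_p\|_{L^2(\nu)}\le\sqrt{2K}\,\|p(s^{-1}\cdot)-p\|_1.\tag{7}$$

Take $p_n$ from Lemma 3. By weak compactness and Mazur's lemma, we may pass to convex combinations of tails, and then to a subsequence, so that $\ell_{p_n}$ converges a.e. to some $\ell_\infty\in\mathcal C$. These operations preserve the asymptotic invariance of $p_n$.

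For each $s\in G$, quasi-invariance gives $(\ell_{p_n})^s\to(\ell_\infty)^s$ a.e. Then (7) yields $(\ell_\infty)^s=\ell_\infty$. Using $\ell_\infty$ in the last step of A.2 proves (iii). ∎

## Appendix B. Proof of Theorem 9(c)

The construction uses the gap between the total mass of a measure and its norm as a convolution operator. Bożejko and Fendler (1991) use a related gap in their study of non-unitarizable representations.

### B.1 Preliminaries

**Lemma 10.** *There is a sequence $\eta_n\in L^2(G)$ such that $Wf(g,n)=\langle f,\lambda_g\eta_n\rangle$ defines an isometry from $L^2(G)$ into $L^2(G\times\mathbb N)$.*

**Proof.** Let $k_n\in C_c(G)$ span a dense subspace of $L^2(G)$. The operators
$$V_nf(g)=\langle f,\lambda_gk_n\rangle=\int f(gs)\overline{k_n(s)}\,ds$$
are bounded, commute with $\lambda$, and have trivial common kernel. For small $c_n>0$, the operator $\Theta=\sum c_nV_n^*V_n$ is injective and has norm at most one.

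Let $P_i$ be its spectral projection for $(2^{-i},2^{1-i}]$, $i\ge1$, and put $\eta_{n,i}=c_n^{1/2}\Theta^{-1/2}P_ik_n$. Then
$$\sum_{n,i}\int|\langle f,\lambda_g\eta_{n,i}\rangle|^2dg=\sum_{n,i}c_n\|V_n\Theta^{-1/2}P_if\|^2=\sum_i\|P_if\|^2=\|f\|^2.$$
It remains to reindex the family. ∎

### B.2 Proof

Let $G$ be non-amenable, and put $\varepsilon_j=2^{-j}$. Taking convolution powers in Lemma 3 gives compactly supported probability measures $\mu_j$ with $\|\rho(\mu_j)\|\le\varepsilon_j$.

Let $X=G\times\mathbb N\times\{1,2\}$, so that $L^2(X)=\bigoplus_j\mathcal H_j$ with $\mathcal H_j=L^2(G)\oplus L^2(G)$. Put $Z=G\times\mathbb N$ and $\Xi=\bigsqcup_j\Xi_j$, where $\Xi_j=Z\sqcup(Z\times G)$. The last factor $G$ carries $\mu_j$, and all other factors carry Haar or counting measure. The group acts by left multiplication on the first coordinate only, so the measures are invariant.

For $z=(g,n)\in Z$ and $s\in G$, define features on $\Xi_j$, with values in $\mathcal H_j$, by
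$$\begin{aligned}
\phi_z&=(\lambda_g\eta_n,\ 0),&\phi_{(z,s)}&=\big(\lambda_g\eta_n,\ \varepsilon_j\Delta(s)^{1/2}\lambda_{gs}\eta_n\big),\\
\psi_z&=\phi_z-\int\psi_{(z,s)}\,d\mu_j(s),\qquad&\psi_{(z,s)}&=\big(0,\ \varepsilon_j^{-1}\Delta(s)^{1/2}\lambda_{gs}\eta_n\big).
\end{aligned}$$
Both maps are joint invariant. Let $\rho$ act on the first coordinate of $Z$. For $f=(f_1,f_2)$ and $h=(h_1,h_2)$ in $\mathcal H_j$,
$$\begin{aligned}
\mathtt R_\phi h(z)&=Wh_1(z),&\mathtt R_\phi h(z,s)&=Wh_1(z)+\varepsilon_j\rho_sWh_2(z),\\
\mathtt R_\psi f(z)&=Wf_1(z)-\varepsilon_j^{-1}\rho(\mu_j)Wf_2(z),\qquad&\mathtt R_\psi f(z,s)&=\varepsilon_j^{-1}\rho_sWf_2(z).
\end{aligned}$$

*Statement (I) holds.* Since $\|\rho(\mu_j)\|\le\varepsilon_j$,
$$\begin{aligned}
\int_{\Xi_j}|\mathtt R_\psi f||\mathtt R_\phi h|\,d\xi&\le(\|f_1\|+\|f_2\|)\|h_1\|+\varepsilon_j^{-1}\big\langle\rho(\mu_j)|Wf_2|,|Wh_1|\big\rangle+\|f_2\|\|h_2\|\\
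&\le4\|f\|\|h\|.
\end{aligned}$$
Without absolute values, the two terms $\pm\varepsilon_j^{-1}\langle\rho(\mu_j)Wf_2,Wh_1\rangle$ cancel. This leaves
$$\int_{\Xi_j}\mathtt R_\psi f\,\overline{\mathtt R_\phi h}\,d\xi=\langle f_1,h_1\rangle+\langle f_2,h_2\rangle.$$
Summing over $j$ with Cauchy–Schwarz shows that $\psi$ is a partner and $\mathtt{NN}_\phi\circ\mathtt R_\psi=\mathrm{Id}$.

*Statement (II) fails.* By Fubini's theorem, an invariant weight $w$ is a.e. independent of the first coordinate. Write it as $w_j(n,s)$ on the part $Z\times G$ of $\Xi_j$. Take a unit vector $u\in L^2(G)$, and regard $(0,u)$ and $(u,0)$ as elements of $\mathcal H_j$. Since $\rho_s$ is unitary,
$$\int w\,|\mathtt R_\phi(0,u)|^2d\xi=\varepsilon_j^2\sum_n\|Wu(\cdot,n)\|^2\int w_j(n,s)\,d\mu_j(s)\le\varepsilon_j^2\int w\,|\mathtt R_\phi(u,0)|^2d\xi.$$
So (II) would give $\Lambda_-\le4^{-j}\Lambda_+$ for every $j$, which is impossible. ∎
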